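# THE WORST-CASE COST OF SELF-OPERATION IN KANBAN SYSTEMS WITH ACYCLIC PRODUCT STRUCTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an assembly tree driven by one final schedule, Kanban cards circulating on their own can meet any demand that a fully informed planner could meet with the same cards. We determine what replaces this fact in an arbitrary acyclic product structure with $N$ stages. The model has a separate capacity at each stage, no production lead times, no shortages, and item values that include the values of their components. A rule that may observe the whole plant, but has no forecast, must handle every sequence of demands and capacities that the planner can handle. We prove that cards worth $O(N^{1/3})$ times the planner's always suffice, and that some structures require this order. For distribution trees the tight order is $\log N$. When every item may have independent demand, an explicit index gives the factor for each individual structure to within $O(\log N)$.

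## 1. INTRODUCTION

A Kanban system promises two things. Its cards put a ceiling on inventory, and they run the plant without anyone scheduling the upstream stages. A central plan can also respect an inventory ceiling, and it can use knowledge of the future to decide what to make. A basic question in comparing pull systems with planning systems is how much higher the ceiling must be when that knowledge is given up.

### 1.1 Summary of the Question

Bitran and Chang [5] answered this question for capacitated assembly trees. By their Theorem 3.1, whenever some production schedule is feasible with given numbers of cards, the ordinary card procedure is feasible with the same numbers. Self-operation therefore costs nothing, and this is what allows them to size the system by an integer linear program. They left open distribution settings, mixed settings, and independent demand for upstream items.

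In these settings an item has competing uses. If a component can go into either of two products, a planner knows which product will be wanted before capacity is next available. A system without a forecast must provide for both. The difficulty is to understand how such provisions add up when material branches and recombines over many stages.

We call the resulting increase in card value the *price of self-operation*. Its worst-case order is as follows.

| Setting with $N$ stages | Price of self-operation |
|---|---|
| Assembly tree, one final schedule | $1$ (Bitran and Chang) |
| Distribution tree | $\Theta(\log N)$ (Theorem 4.1) |
| Arbitrary acyclic structure | $\Theta(N^{1/3})$ (Theorem 4.2) |

### 1.2 Purposes of the Paper

Later optimization models, such as the multiproduct model of Bard and Golany [4], choose card numbers for given data. Akturk and Erhun [1] survey this work. The closest comparisons with a clairvoyant planner that we know come from packet routing. Awerbuch, Berenbrink, Brinkmann and Scheideler [3] showed that buffers larger by a factor $O(N)$ suffice for online routing to one destination. Kothapalli and Scheideler [7] obtained the tight factor $\Theta(\log N)$ for lines and cycles. Miller and Patt-Shamir [9] obtained buffers independent of $N$ for trees with equal, constant link capacities and rate-limited traffic. Detached cards in a distribution tree travel much as packets do, so Theorem 4.1 is a relative of [7]. These routing models have no operation that consumes several items at once, and such operations are what produce the exponent $1/3$.

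The paper has two purposes. The first is to estimate the price for every individual structure. We show that it is governed, up to a logarithm, by how much the likely destination of material changes as the material moves downstream. The second is to find the exact worst-case order. As a consequence, the equivalence in [5] between the card system and the integer program fails in mixed settings by a polynomial factor, for every operating procedure that does not use the future.

Several tools are borrowed. Echelon stock is due to Clark and Scarf [6]. Tolerances of the form $x\log(1/x)$ appear in gradient clock synchronization [8]. An adversary that varies the rate of exchange between competing users appears in Andrews and Zhang [2]. The variation of martingales of probabilities has been studied in repeated games, with bounds in terms of the number of steps [10]. We need bounds in terms of the number of states, and for these we adapt the comparison of spread with second moment used by Paterson, Peres, Thorup, Winkler and Zwick [11] for stacks of blocks.

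## 2. MODEL DESCRIPTION

There are $N$ stages, and stage $n$ makes item $n$. A stage that uses item $n$ directly is a *successor* of $n$ and has a smaller index. An item without successors is an *end item*. Quantities are measured in containers. They are divisible until Section 3.3, which treats whole containers. Vector inequalities, maxima, minima and ceilings are taken by component, and $\log$ has base 2.

**Parameters**

$E^{n,m}\ge0$ = containers of item $n$ needed for one container of item $m$. It is positive exactly when $m$ is a successor of $n$.

$L=(I-E)^{-1}=I+E+E^2+\cdots$ = matrix of total requirements.

$h$ = largest number of stages on a directed path.

$C^n>0$ = accumulated value of one container of item $n$. As in [5], it includes the value of the components, so

$$c^m:=C^m-\sum_n C^nE^{n,m}\ge0. \tag{2.1}$$

$\beta_t^n\ge0$ = capacity of stage $n$ in period $t$.

$D_t^n\ge0$ = independent demand for item $n$ in period $t$.

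A finite sequence $(\beta_t,D_t)$, $t=1,\dots,T$, is a *scenario*. The horizon $T$ is arbitrary.

**Variables**

$K^n>0$ = number of cards at stage $n$.

$X_t^n$ = production at stage $n$ in period $t$.

$V_t^n$ = stock of item $n$ at the end of period $t$.

A *$K$-plan* for a scenario is a choice of $V_0$ and $X_1,\dots,X_T$ such that, for $t=1,\dots,T$,

$$V_t=V_{t-1}+(I-E)X_t-D_t, \tag{2.2}$$

$$0\le X_t\le\beta_t, \tag{2.3}$$

$$V_{t-1}+X_t\le K, \tag{2.4}$$

$$V_0\ge0,\qquad V_t\ge0. \tag{2.5}$$

Constraint (2.4) allows production only against cards detached in earlier periods, and (2.5) forbids shortages. The constraints imply $V_t\le K$. Thus the *card value* $C\cdot K$, which is the objective of [5] up to a constant, bounds the value of the inventory. A scenario is *$K$-plannable* if it has a $K$-plan.

For a known scenario, let model (P) be the problem of minimizing $C\cdot K$ subject to (2.2)–(2.5), with $K$ and $X$ integral. It is the counterpart of the integer program (M0) of [5]. Here the initial stock is a decision, and an opened container counts against the cards. The latter convention changes the count by at most one card per stage.

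A *rule* consists of a card vector $K'$, an initial stock $V_0$, and functions that determine $X_t$ from the capacities and demands of periods $1,\dots,t$. It *serves* a scenario if its decisions form a $K'$-plan. The price of self-operation is

$$\rho=\inf\left\{\frac{C\cdot K'}{C\cdot K}:\ \text{some rule with cards }K'\text{ serves every }K\text{-plannable scenario}\right\}.$$

We now define the index that controls $\rho$. Let $H\ge0$ be a vector with $\phi=LH>0$. Unless stated otherwise, $H=K$. Put

$$P^{n,m}=\frac{E^{n,m}\phi^m}{\phi^n},\qquad p^n=\frac{H^n}{\phi^n},\qquad \mu^n(k)=\frac{L^{n,k}H^k}{\phi^n}.$$

Since $\phi=H+E\phi$, we have $p^n+\sum_mP^{n,m}=1$. Consider the *walk* that moves from $n$ to $m$ with probability $P^{n,m}$ and stops at $n$ with probability $p^n$. From $L=I+EL$ we obtain

$$\mu^n=p^n\,\mathbf 1_n+\sum_mP^{n,m}\mu^m, \tag{2.6}$$

where $\mathbf 1_n$ is the unit mass at $n$. Hence $\mu^n$ is the distribution of the stopping place of a walk from $n$. In production terms, it describes where item $n$ ends up when the stock $H$ is built from nothing. Let

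$$\delta(n,m)=\sum_k\big(\mu^n(k)-\mu^m(k)\big)^+$$

be the total variation distance, and define

$$\Gamma(H)=\sum_{n,m}C^nE^{n,m}\phi^m\,\delta(n,m),\qquad \gamma=1+\frac{\Gamma(K)}{C\cdot K}.$$

The index $\gamma$ can be computed in $O(N^3)$ arithmetic operations.

To interpret it, start the walk at $s$ with probability $c^s\phi^s/(C\cdot K)$. These probabilities sum to one because $c\cdot LK=C\cdot K$. By (2.1) and induction from the upstream end, the walk visits $n$ with probability $\nu^n=C^n\phi^n/(C\cdot K)$. Therefore

$$\sum_{n,m}\nu^nP^{n,m}\delta(n,m)=\gamma-1,\qquad \sum_n\nu^np^n=1,\qquad \sum_n\nu^n\le h. \tag{2.7}$$

So $\gamma-1$ is the expected total change in the destination distribution as the walk moves from stage to stage.

## 3. MODEL SOLUTION

**Theorem 3.1** For every acyclic structure satisfying (2.1) and every $K>0$,

$$\frac{\gamma}{6}\ \le\ \rho\ \le\ 5\gamma\log(16h).$$

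The upper bound is achieved by a stationary rule that uses only current stocks and capacities.

The theorem follows from the two lemmas below. Section 4.1 shows that neither bound can be improved in general by more than a constant factor.

### 3.1 The Stock That Every Rule Must Hold

**Lemma 3.1** Let $0\le H\le K$ with $LH>0$, and let $A<(\Gamma(H)-C\cdot H)/4$. For every finite family of rules there is one $K$-plannable scenario on which each rule either violates a constraint or at some time holds stock of value greater than $A$. The scenario can be chosen to have either one of the following properties:

(a) demand occurs only for items with $H^n>0$;

(b) capacities are constant over time.

(See Appendix 1 for the proof.)

The scenario repeatedly offers capacity for several product mixes that need the same amount of one item, and afterwards reveals which mix is wanted. Unless the rule holds enough stock, its worst echelon position deteriorates each time.

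The one-period scenario with $\beta_1=0$ and $D_1=K$ shows that $\rho\ge1$. Lemma 3.1 with $H=K$ gives $\rho\ge(\gamma-2)/4$. Hence $\gamma\le2+4\rho\le6\rho$, which is the lower bound of Theorem 3.1.

### 3.2 A Self-Operating Rule

We describe the rule in a form that will also be used in Section 4.2. Each stage has finitely many *counters* $u$, with weights $w(u)\ge0$ that sum to one at the stage. There is also a reference counter $o$, which belongs to no stage. Let $\delta(u,v)$ be the distance between the stages of $u$ and $v$, and put $\delta(u,o)=1$.

Take $\varepsilon>0$ and two symmetric functions on pairs of distinct counters, a *distance* $d$ and a *tolerance* $\omega$. We require

$$\delta(u,v)+\varepsilon\le d(u,v)<\omega(u,v), \tag{3.1}$$

and, for distinct $u,v,v'$ with $d(u,v')\le d(u,v)$,

$$\omega(v,v')\le\omega(u,v)+\omega(u,v')-2d(u,v'). \tag{3.2}$$

Every counter has a reading $z(u)$, initially zero. The reading $z(o)$ never changes. Two counters are *out of step* if

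$$|z(u)-z(v)|\ge\omega(u,v)-d(u,v).$$

In period $t$ the rule proceeds as follows.

(Step 1) Divide the period into $\kappa=\lceil2/\varepsilon\rceil$ ticks. Put $y^n=\min\{\beta_t^n,K^n\}/\kappa$ and $X_t=0$.

(Step 2) At the start of each tick, every counter $u\ne o$ selects a $d$-nearest counter among those out of step with it. If that counter has the higher reading, $u$ *works*. Otherwise, or if there is none, $u$ *rests*. A working counter at stage $n$ adds $y^n/\phi^n$ to its reading and $w(u)y^n$ to $X_t^n$.

(Step 3) After the last tick, subtract $(LD_t)^n/\phi^n$ from every reading at stage $n$.

The ticks serve only to calculate $X_t$.

A *pairing* at stage $n$ is a random pair of counters $(u,v)$ with the following marginals. The counter $u$ is drawn from stage $n$ according to the weights. The counter $v$ is $o$ with probability $p^n$, and with probability $P^{n,m}$ it is drawn from stage $m$ according to the weights there.

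**Lemma 3.2** Assume (3.1) and (3.2). Fix a pairing at each stage and put $R^n=\phi^n\,\mathbb E\,\omega(u,v)$. With initial stock $R$ and cards $2K+2R$, the rule serves every $K$-plannable scenario. Consequently,

$$\rho\le2+2\sum_n\nu^nR^n/\phi^n. \tag{3.3}$$

(See Appendix 2 for the proof.)

To finish the proof of Theorem 3.1, give each stage one counter. At the start of a period its reading is $(L(V-R))^n/\phi^n$, so the rule needs no memory. Take

$$\varepsilon=1/h,\qquad d=\delta+1/h,\qquad \omega=f(d),\qquad f(x)=x\log(16/x).$$

Condition (3.1) holds because $d\le2$. The function $f$ increases on $[0,4]$, and $d$ satisfies the triangle inequality. For $0<a\le b$,

$$f(a)+f(b)-f(a+b)=a\log(1+b/a)+b\log(1+a/b)\ge2a,$$

since $\log(1+x)\ge x$ on $[0,1]$. This gives (3.2). The resulting stocks are given by

$$R^n/\phi^n=\sum_mP^{n,m}f\big(\delta(n,m)+1/h\big)+p^nf(1+1/h). \tag{3.4}$$

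For $x\ge1/h$ we have $f(x)\le x\log(16h)$. By (2.7) and (3.3),

$$\rho\le2+2(\gamma+1)\log(16h)\le5\gamma\log(16h).\qquad\square$$

### 3.3 Whole Containers

Requiring whole containers affects only the constants in our worst-case bounds, whatever the container sizes.

**Theorem 3.2** Suppose $K^n\ge1$ for all $n$.

(a) Some rule with an integral card vector of value at most $(\rho+8)\,C\cdot K$ serves every $K$-plannable scenario with integral capacities, producing only whole containers.

(b) Let $H$ and $A$ be as in Lemma 3.1. Take any finite family of rules, each of card value at most $A-6\,C\cdot K$. There is a scenario with integral data, and demand only where $H^n>0$, which none of the rules serves and for which model (P) has optimal value at most $8\,C\cdot K$.

(See Appendix 3 for the proof.)

## 4. MODEL SPECIALIZATION

### 4.1 Distribution-Type Settings

A distribution tree is a structure in which each stage has at most one supplier. The next theorem covers a somewhat larger class.

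**Theorem 4.1** If any two stages are joined by at most one directed path, then $\rho\le18+12\log N$. For every $k\ge3$ there is a distribution tree with $N=2^{k+1}-1$ and $\rho\ge(k-2)/16$, even when only end items have demand.

(See Appendix 4 for the proof.)

On that tree both $\rho$ and $\gamma$ have order $\log N$, so the lower bound of Theorem 3.1 is attained up to a constant. The first example below shows that the upper bound is attained as well. It adapts the halving argument familiar from routing on lines; compare [7].

**Example 1** Take $N=2^k$ stages in series, with $E^{n+1,n}=1$, $C^n=1$ and $K^n=2$. Then $\phi^n=2n$ and $\delta(n,n-1)=1/n$, so $\gamma<2$.

We maintain a block of consecutive stages, initially all of them, such that some $K$-plan holds one container at each stage of the block. Suppose the block has $2\ell$ stages. In a period without capacity, demand one container at each stage of its downstream half. Then, for $\ell$ periods, give capacity 1 to the stages of the block other than the most upstream one, and no capacity elsewhere.

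The planner can now have its $\ell$ remaining containers in either half, one per stage. The rule's average stock in the block has fallen by $1/2$. Continue with a half in which its average is smallest. After $k$ steps that average must still be nonnegative, so the initial average was at least $k/2$. Hence $\rho\ge(\log N)/4$. $\square$

Our rule sometimes leaves a stage idle although it has cards, material and capacity. The second example shows that this cannot be avoided. Greedy packet forwarding has a similar weakness [12].

**Example 2** Let stages $1,\dots,r$ be in series, with $i+1$ supplying $i$, and let each $i$ also supply an end item $i'$. All requirements and values equal 1, and $K^n=2$. Consider a rule with integral cards, stocks and production that is *eager*: it produces something whenever some stage has capacity, a detached card and its input in stock. The ordinary Kanban procedure is eager under any priority order.

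Suppose the rule serves every integral $K$-plannable scenario. Fix $i\ge2$ and repeat the following cycle, in which all capacities and demands not mentioned are zero.

1. One period with capacity 1 and demand 1 at each $j'$, $j<i$.
2. More than $i\sum_nK'^n$ periods with capacity 1 at each stage $j<i$.
3. One period with capacity 1 and demand 1 at $i'$.
4. A further $i$ periods with capacity 1 at stages $1,\dots,r$.

A planner starts with one container at each of $1,\dots,r$, does nothing in phase 2, and restocks in phase 4.

Whenever one of $1',\dots,i'$ fails to produce in a cycle, its stock falls permanently. So in some cycle they all produce. In that cycle every stage $j<i$ enters phase 2 with a detached card, and stage $i$ is nonempty throughout phase 2. The phase is long enough to contain an idle period. At that time eagerness forces $i-1$ to be full, then $i-2$, and so on. Thus stage $i$ has released at least $i-1$ containers and still holds one.

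It follows that $K'^i\ge i$. An eager rule therefore needs at least $N/16$ times the planner's card value, whereas $O(\log N)$ times suffices by Theorems 4.1 and 3.2. $\square$

### 4.2 Mixed-Type Settings

When material can branch and recombine, no rule keeps the price logarithmic. The following is our main result.

**Theorem 4.2**

(a) There is an absolute constant $c_0$ such that $\rho\le c_0N^{1/3}$ for every acyclic structure satisfying (2.1) and every $K>0$.

(b) For every integer $W\ge6$ there is a structure with $N=W^3+W$ stages, and an integral $K$, for which $\rho\ge(W-5)/40$. This lower bound holds if demand is confined to end items. It also holds if capacities are constant over time and every item may have demand.

The structure in (b) is simple. Every container has value 1, and every stage other than the raw material stages combines half a container each of two items.

Part (a) requires removing the logarithm from Theorem 3.1. We do this by giving a counter to every downstream route. The number of counters may then be exponential. The rule with one counter per stage achieves $O(N^{1/3}\log N)$, because $\gamma\le6\rho$.

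The analysis rests on the next lemma. For a walk $n_0,\dots,n_k$ and $r>0$, let $Y(r)$ be the sum of those step lengths $\delta(n_i,n_{i+1})$ that are at most $r$. Let $Q(r)$ be the largest number of index intervals $[i,i']$, with disjoint interiors, such that $\delta(n_i,n_{i'})>r$.

**Lemma 4.1** For any starting stage, any $r>0$ and any $M\ge1$,

$$\mathbb E\,Y(r)\le\sqrt{Nr},\qquad r\,\mathbb E\,Q(r)\le\frac{8M}{r}+40\Big(\frac NM\Big)^{1/3}.$$

(Lemma 4.1 is proved in Appendix 5, and Theorem 4.2 in Appendix 6.)

In [5], management chooses the card numbers after seeing the entire scenario. This freedom does not remove the gap. Define an *operating procedure* to be an assignment of finitely many rules to each integral card vector, for instance one rule for each initial filling of the containers.

**Corollary 4.1** For the structures of Theorem 4.2(b) and any operating procedure, there is a scenario with integral data and only end-item demand that has the following property. Every card vector with which the procedure serves the scenario costs $\Omega(N^{1/3})$ times the optimal value of model (P).

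[Proof] Take $H$ as in Appendix 6 and $A=\frac{W-6}{40}\,C\cdot K$. Only finitely many integral card vectors have value at most $A-6\,C\cdot K$. Apply Theorem 3.2(b) to all their rules. $\square$

## 5. CONCLUSION

Self-operation is free in the assembly trees of Bitran and Chang. Its worst-case price has order $\log N$ in distribution trees and order $N^{1/3}$ in general acyclic structures. For a particular plant with independent demands, the index $\gamma$ estimates the price within a logarithmic factor, and (3.4) says where to put the additional stock: at the stages where the destination of material changes most.

These are guarantees against all plannable scenarios, with no shortages allowed. They do not describe average performance under a given demand distribution. It remains open whether the same bounds can be achieved when each stage observes only its neighbors, and how they change with lead times or with machines shared between stages.

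## APPENDIX 1: Proof of Lemma 3.1

[Proof] The quantities $\phi,P,p,\mu,\delta$ are formed from $H$. Choose a positive integer $\tau$ with $L\phi\le\tau K$.

*Rounds.* Let $n$ be a stage that has successors. For each successor $m$, put $B_m=\{k:\mu^m(k)>\mu^n(k)\}$ and

$$q_m^k=\tfrac14H^k\big(1+\mathbf 1[k\in B_m]-\mu^n(B_m)\big).$$

Then $0\le q_m\le H/2$, and the definition of $\mu$ gives

$$(Lq_m)^n=\tfrac14\phi^n,\qquad (Lq_m)^m=\tfrac14\phi^m\big(1+\delta(n,m)\big). \tag{A.1}$$

A *round at $n$* begins with $\tau$ periods that have no demand and have capacity vector $\tau^{-1}\max_mLq_m$. It ends with one period that has no capacity and has demand $q_m$, for one successor $m$. All capacities are at most $\phi/(2\tau)\le K/2$.

A planner who starts the round without stock produces $Lq_m/\tau$ in each of the first $\tau$ periods. Its stock rises linearly to $q_m\le K/2$ and then returns to zero. So every sequence of rounds is $K$-plannable, and it has property (a).

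*Potential.* Choose $\varepsilon>0$ with $(\Gamma(H)-C\cdot H)/4-\varepsilon\,C\cdot\phi>A$. Define, in increasing order of $n$,

$$G^n=\sum_mP^{n,m}\big(G^m+\tfrac14\delta(n,m)\big)-\tfrac14p^n-\varepsilon. \tag{A.2}$$

Follow one rule for as long as it violates no constraint. Write $J^n=(LV)^n/\phi^n$ for its normalized echelon stock. Since $V\ge0$ and $LV=V+ELV$,

$$J^n\ge\sum_mP^{n,m}J^m\ge0. \tag{A.3}$$

By (2.2) and (2.3),

$$LV_t\le LV_{t-1}+\beta_t-LD_t. \tag{A.4}$$

Let $F=\min_n(J^n-G^n)$. Suppose $F<0$, with the minimum attained at $n$. This stage has successors, since $G^n<0$ at an end item. Begin a round at $n$, and let $\tilde J$ be the value of $J$ after its first $\tau$ periods. This value does not depend on which demand follows. By (A.1), (A.3) and (A.4),

$$\sum_mP^{n,m}\tilde J^m\le\tilde J^n\le J^n+\tfrac14.$$

If the round ends with demand $q_m$, the new value of $J^m-G^m$ is at most

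$$a_m=\tilde J^m-\tfrac14\big(1+\delta(n,m)\big)-G^m.$$

Using (A.2),

$$\sum_mP^{n,m}a_m\le J^n+\tfrac14-\tfrac14(1-p^n)-\big(G^n+\tfrac14p^n+\varepsilon\big)=F-\varepsilon.$$

The right side is negative and $\sum_mP^{n,m}\le1$. Hence $a_m\le F-\varepsilon$ for some $m$, and we end the round with that demand.

Each round lowers $F$ by at least $\varepsilon$, whereas $F\ge-\max_nG^n$ by (A.3). After finitely many rounds, either the rule has violated a constraint or $F\ge0$. In the second case, since $c\ge0$,

$$C\cdot V=\sum_nc^n\phi^nJ^n\ge\sum_nc^n\phi^nG^n=\sum_nC^n\phi^n\Big(G^n-\sum_mP^{n,m}G^m\Big).$$

By (A.2), the last expression equals $(\Gamma(H)-C\cdot H)/4-\varepsilon\,C\cdot\phi$, which exceeds $A$.

The argument can begin after any earlier sequence of rounds. Applying it to the rules of the family one after another gives a single scenario.

*Constant capacities.* Put $\bar\beta=L\phi/(2\tau)$, so that $\beta_t\le\bar\beta\le K/2$ in every round. Replace each period $(\beta_t,D_t)$ by

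$$\big(\bar\beta,\ D_t+(I-E)(\bar\beta-\beta_t)\big).$$

The added demand equals $\phi/(2\tau)-\beta_t+E\beta_t$, which is nonnegative. The planner adds $\bar\beta-\beta_t$ to its production and keeps the same stocks, so it still has a $K$-plan. Every rule still satisfies (A.3) and (A.4), the latter with the original $\beta_t$ and $D_t$. These are the only properties of the rule's stocks that were used, so (b) follows. $\square$

## APPENDIX 2: Proof of Lemma 3.2

[Proof] Fix a scenario with a $K$-plan $(V^*,X^*)$. Spread $X_t^*$ evenly over the ticks of period $t$, and apply the demand after the last tick. The planner's stock then moves along the segment from $V_{t-1}^*$ to

$$V_t^*+D_t=V_{t-1}^*+X_t^*-EX_t^*.$$

Both ends lie between $0$ and $K$, and so does every intermediate stock $V^*$. For a counter $u$ at stage $n$ put

$$J(u)=(LV^*)^n/\phi^n=\sum_k\mu^n(k)\,V^{*k}/K^k,$$

and put $J(o)=0$. Since every ratio $V^{*k}/K^k$ lies in $[0,1]$,

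$$|J(u)-J(v)|\le\delta(u,v). \tag{A.5}$$

Let $g=z-J$. We claim that at all times

$$g(v)-g(u)\le\omega(u,v)\quad\text{for all distinct }u,v. \tag{A.6}$$

This holds initially by (A.5) and (3.1). Demand lowers $z$ and $J$ equally, so it leaves $g$ unchanged.

Consider a tick. Because $X_t^*\le\min\{\beta_t,K\}$, the value $J(u)$ at stage $n$ rises by an amount between $0$ and $y^n/\phi^n$. This is at most $\varepsilon/2$, as $K\le\phi$. Thus $g(u)$ changes by at most $\varepsilon/2$, does not fall if $u$ works, and does not rise if $u$ rests. Also $g(o)=0$ throughout. It therefore suffices to consider a pair with

$$g(v)-g(u)>\omega(u,v)-\varepsilon \tag{A.7}$$

at the start of the tick, and to show that $u$ works unless $u=o$, and that $v$ rests unless $v=o$.

By (A.5) and (3.1), $z(v)-z(u)>\omega(u,v)-d(u,v)>0$. So $u$ and $v$ are out of step. Suppose $u\ne o$, and let $v'$ be the counter that $u$ selects. If $v'=v$, then $u$ works. Otherwise $d(u,v')\le d(u,v)$, and (A.6), (A.7) and (3.2) give

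$$g(u)-g(v')<\omega(v,v')-\omega(u,v)+\varepsilon\le\omega(u,v')-2d(u,v')+\varepsilon.$$

By (A.5) and (3.1) again,

$$z(u)-z(v')<\omega(u,v')-d(u,v').$$

Since $u$ and $v'$ are out of step, $v'$ must have the higher reading, and $u$ works. The same argument with the signs of $z$, $J$ and $g$ reversed shows that the counter selected by $v$ has a lower reading than $v$. So $v$ rests, and (A.6) is proved.

At the end of period $t$, let $\bar z^n$ and $\bar g^n$ be the weighted averages of $z$ and $g$ at stage $n$. By construction, $\phi^n\bar z^n=\sum_{s\le t}(X_s-LD_s)^n$. Also $\phi^n\bar z^n=(LV_t^*)^n+\phi^n\bar g^n$. Applying $I-E$ and using (2.2),

$$V_t^n=R^n+V_t^{*n}+\phi^n\Big(\bar g^n-\sum_mP^{n,m}\bar g^m\Big).$$

The last term is $\phi^n\,\mathbb E[g(u)-g(v)]$ for the pairing at $n$. By (A.6) it lies in $[-R^n,R^n]$. Hence $0\le V_t\le K+2R$. Since $0\le X_t\le\min\{\beta_t,K\}$, the decisions form a $(2K+2R)$-plan. Finally, $C^nR^n/(C\cdot K)=\nu^nR^n/\phi^n$, which gives (3.3). $\square$

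## APPENDIX 3: Proof of Theorem 3.2

[Proof] Let $\mathbf 1$ be the vector of ones and $b=2\cdot\mathbf 1+E\mathbf 1$. By (2.1), $C\cdot b\le3\,C\cdot\mathbf 1\le3\,C\cdot K$.

Call two scenarios *close* if their cumulative capacities, and their cumulative demands, never differ by more than $1/2$ in any component. Suppose the first has a $K_1$-plan with cumulative production $S_t$. For the second, whose capacities are $\hat\beta_t$, start with stock $V_0+b$ and use the cumulative production

$$\hat S_0=0,\qquad \hat S_t=\min\{\lceil S_t\rceil,\ \hat S_{t-1}+\hat\beta_t\}.$$

We call this *tracking*. It uses no future data, satisfies (2.3), and is integral if $\hat\beta$ is. Unrolling the recursion gives

$$\hat S_t=\min_{0\le s\le t}\Big\{\lceil S_s\rceil+\sum_{s<j\le t}\hat\beta_j\Big\}.$$

The inner sum is at least $S_t-S_s-\mathbf 1$. So every component of $e_t=\hat S_t-S_t$ lies in $[-1,1]$. Let $\xi_t$ be the cumulative demand of the second scenario minus that of the first. Then

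$$\hat V_t=V_t+b+e_t-Ee_t-\xi_t\ge0,$$

$$\hat V_{t-1}+\hat X_t=V_{t-1}+X_t+b+e_t-Ee_{t-1}-\xi_{t-1}\le K_1+2b.$$

Tracking therefore gives a $(K_1+2b)$-plan for the second scenario.

For (a), take a rule of card value at most $(\rho+1)\,C\cdot K$ that serves all $K$-plannable scenarios. Track it within the same scenario, and round the card numbers up. This adds at most $7\,C\cdot K$.

For (b), let $\hat\sigma$ be obtained from a scenario $\sigma$ by rounding cumulative capacities and demands to nearest integers, with halves rounded up. For each given rule, form a new rule that runs it on $\hat\sigma$ and tracks the result in $\sigma$. The new rule has card value at most $A$, and it serves $\sigma$ whenever the given rule serves $\hat\sigma$.

Lemma 3.1(a) gives a $K$-plannable $\sigma$ that no new rule serves. Thus no given rule serves $\hat\sigma$. Tracking a $K$-plan for $\sigma$ gives a plan for $\hat\sigma$ with integral production and cards $\lceil K+2b\rceil$. Their value is at most $8\,C\cdot K$. $\square$

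## APPENDIX 4: Proof of Theorem 4.1

[Proof] By (2.6), $\mu^n\ge P^{n,m}\mu^m$, so $\delta(n,m)\le1-P^{n,m}$. The function $f$ is concave with $f(0)=0$, and hence subadditive. From (3.4) and (2.7),

$$\sum_n\nu^nR^n/\phi^n\le\sum_n\nu^n\sum_mP^{n,m}f(1-P^{n,m})+4+\log(16h).$$

Let $\mathrm{Ent}^n$ be the entropy of one step of the walk from $n$, with stopping counted as an outcome. For $P=P^{n,m}>0$ we have $1-P\le\log(1/P)$. Also $(1-P)\log\frac1{1-P}\le\mathrm{Ent}^n$, because merging outcomes does not increase entropy. Therefore

$$Pf(1-P)\le4P\log(1/P)+P\,\mathrm{Ent}^n,$$

and the sum over $m$ is at most $5\,\mathrm{Ent}^n$.

By the chain rule, $\sum_n\nu^n\,\mathrm{Ent}^n$ is the entropy of the whole walk given its start. Under the hypothesis, the walk is determined by its start and its end, so this entropy is at most $\log N$. Since $h\le N$, (3.3) gives $\rho\le18+12\log N$.

For the lower bound, take the complete binary distribution tree with $2^k$ end items. Let all requirements, values and card numbers equal 1. Let $H$ be 1 at end items and 0 elsewhere. Then $\phi^m$ counts the end items at or below $m$, and $\delta=1/2$ on every arc. Hence $\Gamma(H)=k2^{k-1}$ and $C\cdot H=2^k$, while $C\cdot K<2^{k+1}$. Lemma 3.1(a) gives $\rho\ge(k-2)/16$.

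With $H=K$ instead, every arc has $\delta\ge1/2$ and every $\phi^m$ is at least as large. Thus $1+k/4\le\gamma\le1+k$ on this tree. $\square$

## APPENDIX 5: Proof of Lemma 4.1

[Proof] When the walk stops at $n$, let it take one more step, to an absorbing state whose distribution $\mu$ is $\mathbf 1_n$. Extend $\delta$ to these states by the same formula. By (2.6), $\mu$ is a martingale along the extended walk.

*Three scalar inequalities.* Let $x\ge0$ be a function of the state that is a martingale along the walk. Allow a random starting stage, provided that $x\le1$ there. In this appendix $\nu^n$ is the probability of visiting $n$ from the start under consideration. Put $e(n)=\mathbb E\,(x(n)-x')^+$, where $x'$ is the value one step after $n$.

The first inequality is

$$\sum_n(\nu^n)^2e(n)\le1. \tag{A.8}$$

To prove it, run two independent copies of the walk. For $n=N,N-1,\dots,1$ in turn, let each copy that is at $n$ take one step. The smaller of their two values is a nonnegative supermartingale that starts at or below 1. At the turn of stage $n$, both copies are there with probability $(\nu^n)^2$. In that event, with independent next values $x'$ and $x''$, the expected decrease is

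$$x(n)-\mathbb E\min\{x',x''\}=\mathbb E\,(x'-x'')^+\ge e(n)$$

by Jensen's inequality. Summing the decreases proves (A.8).

Second, let $0=\sigma_0\le\sigma_1\le\cdots$ be stopping times, let $x_{(i)}$ be the value at $\sigma_i$, and let $M\ge1$. Then

$$\mathbb E\sum_i\Big[\big(x_{(i)}\wedge M-x_{(i+1)}\wedge M\big)^+\Big]^2\le2M-1. \tag{A.9}$$

Indeed, $\psi(x)=M^2-((M-x)^+)^2$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Its second derivative is $-2$ below $M$ and $0$ above $M$. Thus

$$\psi(x')\le\psi(x)+\psi'(x)(x'-x)-\big[(x\wedge M-x'\wedge M)^+\big]^2.$$

Sum this over $i$. The linear terms have mean zero by optional stopping, and the initial value of $\psi$ is at most $\psi(1)=2M-1$.

Third, if $x\le1$ on a set $B$ of stages, then

$$\sum_{n\in B}\nu^ne(n)\le|B|^{1/3}. \tag{A.10}$$

To see this, use (A.9) with $M=1$ and single steps. With Jensen's inequality it gives $\sum_{n\in B}\nu^ne(n)^2\le1$. Now write

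$$\nu^ne(n)=\big[(\nu^n)^2e(n)\big]^{1/3}\big[\nu^ne(n)^2\big]^{1/3}\cdot1,$$

and apply Hölder's inequality and (A.8).

*Short steps.* Fix the start $s$ and discard the states that cannot be reached from it. For each $k$ with $\mu^s(k)>0$, put $x_k(n)=\mu^n(k)/\mu^s(k)$. This martingale starts at 1; let $e_k$ be its function $e$. We have

$$\delta(n,m)=\sum_k\mu^s(k)\big(x_k(n)-x_k(m)\big)^+,\qquad \sum_k\mu^s(k)x_k(n)=1. \tag{A.11}$$

Let $a(n)=\sum_mP^{n,m}\delta(n,m)\mathbf 1[\delta(n,m)\le r]$. Then $a(n)\le r$ and $a(n)\le\sum_k\mu^s(k)e_k(n)$. By (A.8) and the Cauchy–Schwarz inequality,

$$\mathbb E\,Y(r)=\sum_n\nu^na(n)\le\Big(\sum_n(\nu^n)^2a(n)\Big)^{1/2}\Big(\sum_na(n)\Big)^{1/2}\le\sqrt{Nr}.$$

*Large values of $x_k$.* For $j\ge0$, let $B_{k,j}$ be the set of stages with $2^jM<x_k\le2^{j+1}M$. By the maximal inequality, the walk enters this set with probability at most $1/(2^jM)$. Condition on its doing so, and apply (A.10) to $x_k/(2^{j+1}M)$ from the first entrance. This yields

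$$\sum_{n\in B_{k,j}}\nu^ne_k(n)\le2|B_{k,j}|^{1/3}.$$

By (A.11), $\sum_k\mu^s(k)|B_{k,j}|\le N/(2^jM)$. Concavity of the cube root now gives

$$\sum_k\mu^s(k)\sum_{n:\,x_k(n)>M}\nu^ne_k(n)\le2\sum_{j\ge0}\Big(\frac N{2^jM}\Big)^{1/3}\le10\Big(\frac NM\Big)^{1/3}. \tag{A.12}$$

*Long displacements.* Put $\sigma_0=0$. Let $\sigma_{i+1}$ be the first later time at which the walk is at distance greater than $r/2$ from its position at $\sigma_i$, or the absorption time if there is none. Let $\Delta_i$ be the distance between these two positions.

An index interval $[j,j']$ with displacement greater than $r$ has one of these exit times in $(j,j']$. Otherwise both of its ends would be within $r/2$ of one point. Hence at least $Q(r)$ of the $\Delta_i$ exceed $r/2$.

Use (A.11) and the identity

$$(x-x')^+=(x\wedge M-x'\wedge M)^++(x\vee M-x'\vee M)^+$$

to split $\Delta_i$ into two corresponding parts, $\alpha_i+\alpha_i'$. By Jensen's inequality and (A.9), $\mathbb E\sum_i\alpha_i^2\le2M$.

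A decrease of $x_k\vee M$ over an interval is at most the sum of its one-step decreases. These occur only from stages with $x_k>M$, and are no larger than the decreases of $x_k$. So (A.12) gives $\mathbb E\sum_i\alpha_i'\le10(N/M)^{1/3}$.

Finally, $\alpha_i\le r/4+\alpha_i^2/r$. Thus $\Delta_i>r/2$ implies $r\le4\alpha_i^2/r+4\alpha_i'$. Summing over these $i$ and taking expectations proves the bound on $r\,\mathbb E\,Q(r)$. $\square$

## APPENDIX 6: Proof of Theorem 4.2

[Proof] **(a)** *Counters.* Give stage $n$ a counter for every directed path $u=(n_0,\dots,n_k)$ with $n_0=n$ and $k\ge0$. Its weight is the probability that the walk from $n$ follows $u$ and then stops. The *tail* $u'$ is the path with $n_0$ removed, or $o$ if $k=0$. By the Markov property, $(u,u')$ is a pairing.

*Distances.* Let $\ell=\lceil\log N\rceil$ and $\varepsilon=2^{-\ell}$. By induction on length, we assign to each path a *level* $\lambda(u)$ and *anchors* $a_1(u),\dots,a_\ell(u)$, which are themselves paths.

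A path with one stage has level 0, and all its anchors equal the path itself. For a longer path, $\lambda(u)$ is the least $j\in\{1,\dots,\ell\}$ such that $\delta(u,a_j(u'))>2^{-j}$, or $\ell+1$ if there is none. Its anchors are

$$a_j(u)=a_j(u')\ \text{ for }j<\lambda(u),\qquad a_j(u)=u\ \text{ for }j\ge\lambda(u).$$

In every case,

$$\delta(u,a_j(u))\le2^{-j}. \tag{A.13}$$

Let $j(u,v)$ be the largest $j\in\{0,\dots,\ell\}$ such that $u$ and $v$ have the same first $j$ anchors, and put $j(u,o)=0$. Define

$$d(u,v)=3\cdot2^{-j(u,v)},\qquad \omega=2d.$$

By (A.13), $\delta(u,v)\le2\cdot2^{-j(u,v)}$, so (3.1) holds. Moreover $d(v,v')\le\max\{d(u,v),d(u,v')\}$, which gives (3.2).

*Cost.* Run the walk with the initial distribution of Section 2. Let $u_i=(n_i,\dots,n_k)$ be its suffixes, and put $u_{k+1}=o$. By the Markov property,

$$\sum_n\nu^nR^n/\phi^n=\mathbb E\sum_{i=0}^k\omega(u_i,u_{i+1}).$$

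The last term of the sum is 6. Every other term is at most $12\cdot2^{-\lambda(u_i)}$. The terms of level $\ell+1$ contribute at most $6N2^{-\ell}\le6$. If $Q_j$ is the number of suffixes of level $j$, then (3.3) gives

$$\rho\le26+24\sum_{j=1}^\ell2^{-j}\,\mathbb E\,Q_j. \tag{A.14}$$

Fix $j$ and put $r=2^{-j}$. For each $i$ with $\lambda(u_i)=j$, let $i'$ be the first index after $i$ with $\lambda(u_{i'})\le j$. It exists because $\lambda(u_k)=0$. Then $a_j(u_{i+1})=u_{i'}$, so $\delta(n_i,n_{i'})>r$. The intervals $[i,i']$ have disjoint interiors. Hence

$$Q_j\le Q(r).$$

Every step within such an interval has length at most $4r$. This is trivial for $j=1$. For $j\ge2$ it follows from (A.13), because $u_i,\dots,u_{i'}$ share the anchor $a_{j-1}$. The steps within each interval total more than $r$, and so

$$rQ_j\le Y(4r).$$

Write $r=\eta N^{-1/3}$ and apply Lemma 4.1, conditioning on the start. If $\eta\le1$, its first bound gives

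$$r\,\mathbb E\,Q_j\le2\eta^{1/2}N^{1/3}.$$

If $\eta>1$, its second bound with $M=\eta^{3/4}$ gives

$$r\,\mathbb E\,Q_j\le48\,\eta^{-1/4}N^{1/3}.$$

Successive values of $\eta$ differ by a factor of 2, so both series are geometric. The sum in (A.14) is at most

$$\Big(\frac2{1-2^{-1/2}}+\frac{48}{1-2^{-1/4}}\Big)N^{1/3}.$$

This proves (a).

**(b)** The stages are the pairs $(i,j)$ with $0\le i\le W^2$ and $j$ an integer modulo $W$. For $i\ge1$, stage $(i,j)$ has successors $(i-1,j)$ and $(i-1,j+1)$, each with requirement $1/2$. All values equal 1, so (2.1) holds.

Each end item $(0,j)$ has $W^2$ cards, and every other stage has one. Let $H$ equal $W^2$ at end items and 0 elsewhere. Then

$$C\cdot K=2W^3,\qquad C\cdot H=W^3,\qquad \phi^n=W^2\ \text{ for all }n.$$

The walk from $(i,j)$ stops at $(0,j+Z)$, where $Z$ is binomial with parameters $i$ and $1/2$. Put $\theta=\pi/W$ and $\zeta=\exp(2\theta\sqrt{-1})$. Under $\mu^{(i,j)}$, the function $(0,k)\mapsto\zeta^k$ has mean $\zeta^j((1+\zeta)/2)^i$.

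The means at $(i,j)$ and at either successor differ in modulus by $\sin\theta\,\cos^{i-1}\theta$. Since $|\zeta^k|=1$, the distance $\delta$ on each of these arcs is at least half that number. Therefore

$$\Gamma(H)\ge\frac{W^3}2\sum_{i=1}^{W^2}\sin\theta\,\cos^{i-1}\theta=\frac{W^3}2\cot\frac\theta2\,\big(1-\cos^{W^2}\theta\big)\ge\frac{W^4}5.$$

The last step uses $\cot(\theta/2)\ge W/2$ and $\cos^{W^2}\theta\le e^{-\pi^2/2}<0.01$. It follows that

$$\frac{\Gamma(H)-C\cdot H}{4\,C\cdot K}\ge\frac{W-5}{40}.$$

Parts (a) and (b) of Lemma 3.1 give the two versions of the lower bound. $\square$
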